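# GLOBAL ERROR BOUNDS FROM TYPICAL PRINCIPAL SUBMATRICES FOR THE LINEAR COMPLEMENTARITY PROBLEM WITH RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Mangasarian, Ren and Solodov proved that the natural residual and the square root of the implicit Lagrangian are global error bounds for a solvable linear complementarity problem (LCP) with a nondegenerate matrix. Their constant, like the known constants for P-matrices, depends on the worst of the $2^n$ principal submatrices. We show that typical principal submatrices can replace the worst one when the signs of the $n$ complementary pairs are chosen uniformly at random. Suppose that the matrix has bounded norm, and that all but an exponentially small fraction of its principal submatrices have bounded inverses and determinants of one sign. Then, for every right-hand side, the LCP has a unique solution and a global error bound with a constant independent of $n$, except with exponentially small probability. The matrix may be nonsymmetric, indefinite and degenerate. A sufficiently small inverse-polynomial fraction of exceptional submatrices costs a factor $\sqrt n$ in the constant and gives an inverse-polynomial failure probability. For Gaussian right-hand sides, the exponential hypothesis is also necessary, and under it a descent method based on the implicit Lagrangian converges, with high probability, at a linear rate independent of $n$. The main tool is a counting theorem for the complementary orthants met by a convex set.

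**KEY WORDS.** Error bound, linear complementarity problem, implicit Lagrangian, principal minors, sign-invariant model.

## 1 Introduction

Let $Q$ be an $n\times n$ matrix with $n\ge2$, let $q\in\Re^n$, and put $F(x)=Qx+q$. The linear complementarity problem asks for an $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0.\tag{1.1}$$

Two measures of the violation of (1.1) are the natural residual $r(x)=\|\min\{x,F(x)\}\|$ and the implicit Lagrangian $M(x,\alpha)=\sum_i\psi(x_i,F_i(x))$ of [MaS93], where $\alpha>1$ and

$$\psi(s,t)=2\alpha st+(s-\alpha t)_+^2-s^2+(t-\alpha s)_+^2-t^2.$$

Luo, Mangasarian, Ren and Solodov [LMRS92, Theorem 4.1] proved, term by term, that

$$2(\alpha-1)r^2(x)\le M(x,\alpha)\le2\alpha(\alpha-1)r^2(x).\tag{1.2}$$

They also proved that $r$ and $M^{1/2}$ are global error bounds when (1.1) is solvable and no principal minor of $Q$ vanishes. They asked how large the class of problems with such a bound is, and whether the bound leads to new algorithms.

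The usefulness of an error bound depends on its constant. For $S\subseteq\{1,\dots,n\}$, let $A(S)$ be the matrix whose $i$-th row is that of $Q$ if $i\in S$, and that of the identity otherwise. Then $\det A(S)=\det Q_{SS}$. The constant of [LMRS92] depends on $\max_S\|A(S)^{-1}\|$. The constants for P-matrices [MaP90], [ChX06], being valid for all $q$, are at least this maximum. Likewise, unique solvability for all $q$ requires every principal minor to be positive [STW58]. A single exceptional submatrix thus defeats these results. Global error bounds extend to $R_0$-matrices [MaR94], [Gow96], but again under a condition on all index sets.

In this paper we show that exceptional submatrices, if they are rare, affect only rare choices of signs. For $d\in\{-1,1\}^n$, let LCP$(d)$ be the problem

$$d_ix_i\ge0,\qquad d_iF_i(x)\ge0,\qquad x_iF_i(x)=0,\qquad i=1,\dots,n.\tag{1.3}$$

With $D=\mathrm{diag}(d)$, this is (1.1) for the data $(DQD,Dq)$ and the unknown $Dx$. The matrices $DQD$ and $Q$ have the same principal minors. The natural residual of LCP$(d)$ is $r_d(x)=\|\min\{Dx,DF(x)\}\|$. Let $K(d)$ be the least $K$ such that LCP$(d)$ has a unique solution $x^*$ and

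$$\|x-x^*\|\le K\,r_d(x),\qquad\forall x\in\Re^n,\tag{1.4}$$

with $K(d)=\infty$ if there is no such $K$. By (1.2), the square root of the implicit Lagrangian is then a global error bound with constant $K(d)/\sqrt{2(\alpha-1)}$.

**Definition 1.1.** Let $\kappa\ge1$. Divide the sets $S$ with $A(S)$ nonsingular and $\|A(S)^{-1}\|\le\kappa$ into two families according to the sign of $\det Q_{SS}$. Let $\mathcal G$ be the larger family (either one in case of a tie), and call its members *good*. All other subsets of $\{1,\dots,n\}$ are *bad* and form the family $\mathcal B$. Put $p(\kappa)=2^{-n}|\mathcal B|$.

Write $\beta=1+\|Q\|$. Our main result, Theorem 3.1, states that for every $Q$, every $q$ and every $0<\theta\le1/\sqrt2$, a uniformly random $d$ satisfies

$$\Pr\left[K(d)>\frac{2\kappa}{\theta}\right]\le c_0\,n^3\big(n+\ln(\kappa\beta)\big)\,e^{\theta^2n}\,p(\kappa),\tag{1.5}$$

where $c_0$ is an absolute constant. Nothing is assumed about the bad submatrices. Only the signs are random, and (1.4) holds for all $x$ at once. If $p(\kappa)$ is exponentially small, $\theta$ can be taken independent of $n$. For Gaussian $q$ we also prove a converse (Theorem 4.1) and, when $p(\kappa)$ is exponentially small, give a descent method with a dimension-free linear rate (Theorem 6.1).

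Random signs are a classical model in the average-case analysis of pivoting methods [AdM85], [Tod86]. By conditioning, (1.5) applies to the ordinary problem (1.1) under any distribution of the data that is invariant under $(Q,q)\mapsto(DQD,Dq)$. The basic observation of that literature is that a nondegenerate basic solution is feasible for exactly one $d$. For generic data the average number of solutions is therefore one. This neither shows that a solution usually exists nor controls approximate solutions, since one ill-conditioned basis can supply approximate solutions for exponentially many $d$. Typical submatrices have also been combined with random signs in sparse approximation [Tro08], where the problem is convex.

Section 2 contains two counting results, and Section 3 derives (1.5) from them. The converse is in Section 4. Section 5 compares the new bound with the known ones, Section 6 gives the descent method, and Section 7 has some concluding remarks.

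Norms are Euclidean or spectral, $e_i$ is the $i$-th unit vector, and the empty determinant is $1$. We write $R_S(x)$ for the vector with components $F_i(x)$ for $i\in S$ and $x_i$ for $i\notin S$. If $A(S)$ is nonsingular, $x^S$ denotes the zero of $R_S$, so that $R_S(x)=A(S)(x-x^S)$. We have $\|A(S)\|\le\beta$ and, by block elimination,

$$\|Q_{SS}^{-1}\|\le\|A(S)^{-1}\|\le1+\beta\|Q_{SS}^{-1}\|.\tag{1.6}$$

## 2 Some Basic Properties of Complementary Orthants

### 2.1 Orthants Met by a Convex Set

Write the points of $\Re^n\times\Re^n$ as $(u,v)$. For each $S$ and $d$, define the *cell*

$$Z(S,d)=\{(u,v)\mid v_i=0,\ d_iu_i\ge0\ \text{ for } i\in S;\quad u_i=0,\ d_iv_i\ge0\ \text{ for } i\notin S\}.$$

The union $Z_S=\bigcup_dZ(S,d)$ is a linear subspace. The union $Z^d=\bigcup_SZ(S,d)$ is the nonconvex complementarity set of LCP$(d)$.

Denote the four closed half-axes of a plane $(u_i,v_i)$ by $u^+,u^-,v^+,v^-$. Every cell is a product $h_1\times\dots\times h_n$ of half-axes. Given four vectors $w(u^\pm),w(v^\pm)\in\Re^2$, we call $w(h_1)\otimes\dots\otimes w(h_n)\in\Re^{2^n}$ the *tensor* of this cell. Product vectors were used for another counting problem on the cube by Reimer [Rei00].

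**Lemma 2.1.** The four vectors can be chosen so that the following holds for any number $m\le n$ of pairs. Cells with distinct sets $S$ have linearly independent tensors, and so do cells with distinct sign vectors $d$.

**Proof.** Any such family can be enlarged to a family of the same kind with $2^m$ members. The determinant of their tensors is a polynomial in the eight coordinates of the four vectors. For distinct sets it equals $\pm1$ at $w(u^\pm)=e_1$, $w(v^\pm)=e_2$. For distinct sign vectors it equals $\pm1$ at $w(u^+)=w(v^+)=e_1$, $w(u^-)=w(v^-)=e_2$. Choose a point at which none of these finitely many nonzero polynomials vanishes. **Q.E.D.**

We fix such a choice. For a set $C$, let $V(C)$ be the span of the tensors of the cells that meet $C$. Let $s(C)$ be the number of subspaces $Z_S$ that meet $C$.

**Theorem 2.1.** If $C\subseteq\Re^n\times\Re^n$ is convex, then $\dim V(C)=s(C)$. Consequently:

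(a) If, for each $S$ with $Z_S\cap C\ne\emptyset$, one chooses any cell $Z(S,d)$ that meets $C$, then the tensors of the chosen cells form a basis of $V(C)$.

(b) $C$ meets at most $s(C)$ of the sets $Z^d$.

**Proof.** Lemma 2.1 gives $\dim V(C)\ge s(C)$, and it gives (a) and (b) once equality is known. We prove the reverse inequality by induction on the number $m$ of pairs. For $m=0$ the space is a single point whose tensor is the scalar $1$, and the claim is clear.

Let $m\ge1$. For each half-axis $h$ of the last plane, put

$$C_h=\{z\mid (z,\zeta)\in C\text{ for some }\zeta\in h\},\qquad C_0=\{z\mid(z,0)\in C\}.$$

These are convex sets in the space of the first $m-1$ pairs, and $C_0\subseteq C_h$. Write $V(C_h)=V(C_0)\oplus W_h$. Then

$$V(C)=\sum_hV(C_h)\otimes w(h)\ \subseteq\ V(C_0)\otimes\Re^2+\sum_hW_h\otimes w(h).$$

The induction hypothesis yields

$$\dim V(C)\le2s(C_0)+\sum_h\big(s(C_h)-s(C_0)\big)=\sum_hs(C_h)-2s(C_0).\tag{2.1}$$

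By the convexity of $C$, a subspace $Z_{S'}$ of the smaller space meets both $C_{u^+}$ and $C_{u^-}$ if and only if it meets $C_0$. Hence the number of sets $S\ni m$ with $Z_S\cap C\neq\emptyset$ is $s(C_{u^+})+s(C_{u^-})-s(C_0)$. Likewise, the number with $m\notin S$ is $s(C_{v^+})+s(C_{v^-})-s(C_0)$. The right-hand side of (2.1) is therefore $s(C)$. **Q.E.D.**

When $C$ lies in the subspace $v=0$, part (b) compares the orthants and the coordinate subspaces met by a convex set. That case is known, with equality, from the theory of lopsided sets [Law83], [BCDK06].

### 2.2 Solvability for Most Signs

We pass from linear equations to LCP$(d)$ one index at a time, as in the pivoting methods of [VdH80] and [Tod86]. For $0\le k\le n$, a *$k$-label* is a list $\lambda=(d_1,\dots,d_k;J)$ with $J\subseteq\{k+1,\dots,n\}$. There are $2^n$ such labels. The problem $P_k(\lambda)$ consists of the conditions (1.3) for $i\le k$ and the equations $R_J(x)_i=0$ for $i>k$. Thus $P_n(d)$ is LCP$(d)$.

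The data are *in general position* if any $n$ of the $2n$ affine functions $x_i,F_i(x)$ have exactly one common zero, and no $n+1$ of them have a common zero. This holds when all square submatrices of $[Q\ \ q]$ are nonsingular, so such data are dense. The next proof uses the parity principle for complementary paths [Lem65].

**Lemma 2.2.** Let the data be in general position. Let $f$ be the number of pairs $\{S,S\cup\{k\}\}$, $k\notin S$, whose principal minors have opposite signs. Then at least $2^n-2f$ of the problems LCP$(d)$ have an odd number of solutions.

**Proof.** Call a $k$-label odd if its problem has an odd number of solutions. Every $0$-label is odd. Let $f_k$ count the pairs in the statement for a given $k$. It suffices to show that the number of odd labels drops by at most $2f_k$ from level $k-1$ to level $k$.

Fix $\mu=(d_1,\dots,d_{k-1};J)$ with $J\subseteq\{k+1,\dots,n\}$. Let $X$ be the set of points that satisfy the corresponding conditions for all $i\ne k$. Let $N(h)$ be the number of $x\in X$ with $(x_k,F_k(x))$ on the half-axis $h$. By general position these numbers are finite, and $(x_k,F_k(x))\neq(0,0)$ on $X$.

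The two $(k-1)$-labels extending $\mu$ have $N(u^+)+N(u^-)$ and $N(v^+)+N(v^-)$ solutions. The two $k$-labels extending $\mu$ have $N(u^+)+N(v^+)$ and $N(u^-)+N(v^-)$ solutions. So the two pairs contain equally many odd labels whenever

$$N(u^+)\equiv N(v^-)\pmod 2.\tag{2.2}$$

We show that (2.2) fails for at most $f_k$ choices of $\mu$.

Let $\Gamma=\{x\in X\mid x_k\ge0\ge F_k(x)\}$. For $k\notin S$, let $\ell_S$ be the line on which all components of $R_S$ except the $k$-th vanish. The lines with $S\cap\{k+1,\dots,n\}=J$ cover $\Gamma$. On each of them, $\Gamma$ is cut out by sign conditions on $k+1$ nonconstant affine functions, no two of which vanish at the same point. Each nonempty piece $\Gamma\cap\ell_S$ is therefore a ray or a segment of positive length.

A point of $\Gamma$ with $x_i=F_i(x)=0$ for some $i<k$ is an endpoint of exactly two pieces. Each of the $N(u^+)+N(v^-)$ points of $\Gamma$ with $x_kF_k(x)=0$ is an endpoint of exactly one piece. There are no other endpoints. Hence (2.2) holds unless some piece is a ray.

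Suppose that $\Gamma\cap\ell_S$ is a ray with direction $y$. Then $y_k>0>(Qy)_k$, and

$$A(S)y=y_ke_k,\qquad A(S\cup\{k\})y=(Qy)_ke_k.$$

The two matrices differ only in row $k$, so their adjugates have the same $k$-th column. It follows that $\det A(S\cup\{k\})/\det A(S)=(Qy)_k/y_k<0$. Finally, $\ell_S$ has only one end at which $x_k\to+\infty$. The set $S$ and the signs of the affine functions at that end determine $\mu$. Thus at most $f_k$ choices of $\mu$ give a ray. **Q.E.D.**

In general position the $2^n$ problems have $2^n$ solutions altogether, so at least $2^n-3f$ of them have exactly one. This is a stable form of the existence and uniqueness theorem of [STW58]. We shall use the following consequence, which needs no general position.

**Lemma 2.3.** For any $Q$, $q$ and $\kappa$, there are a family $\mathcal G_0\subseteq\mathcal G$ with $|\mathcal G\setminus\mathcal G_0|\le2n|\mathcal B|$ and distinct sign vectors $d^S$, $S\in\mathcal G_0$, such that $x^S$ solves LCP$(d^S)$.

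**Proof.** Take data in general position converging to $(Q,q)$, and keep $\mathcal G$ as defined by $Q$. Eventually the minors indexed by $\mathcal G$ have a common sign, so $f\le n|\mathcal B|$. In general position every solution is some $x^S$, and each $x^S$ solves exactly one LCP$(d)$. Lemma 2.2 thus gives at least $2^n-2n|\mathcal B|$ sets with distinct sign vectors. At least $|\mathcal G|-2n|\mathcal B|$ of them are good. Along a subsequence these good sets and their sign vectors are fixed. For good $S$, the point $x^S$ depends continuously on the data near $(Q,q)$, so we may pass to the limit. **Q.E.D.**

## 3 A New Global Error Bound

Fix $Q$, $q$, $\kappa$ and the family $\mathcal G_0$ of Lemma 2.3. We first bound the number of problems whose approximate solutions can be told apart from the exact ones by a single linear function.

**Lemma 3.1.** Let $a$ be a unit vector and $\mathcal U\subseteq\mathcal G_0$. For $S\in\mathcal U$, let $y^S\in\Re^n$ and $\epsilon_S=r_{d^S}(y^S)$. If

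$$|\langle a,y^S-x^T\rangle|>\kappa\epsilon_S,\qquad\forall S,T\in\mathcal U,\tag{3.1}$$

then $|\mathcal U|\le(3n+1)|\mathcal B|$.

**Proof.** For $S\in\mathcal U$, define the convex set

$$C^S=\{(x-m,\ F(x)-m)\mid x,m\in\Re^n,\ \ |\langle a,x-y^S\rangle|+\kappa\|m\|\le\kappa\epsilon_S\}.$$

Take $x=y^S$ and $m=D\min\{Dx,DF(x)\}$ with $D=\mathrm{diag}(d^S)$. This shows that $C^S$ meets a cell with sign vector $d^S$. Let $t'_S$ be the tensor of that cell.

For any $T$, the point $(x-m,F(x)-m)$ lies in $Z_T$ exactly when $m=R_T(x)$. Call this point $z_T(x)$; it is an affine function of $x$. Thus $C^S\cap Z_T$ consists of the points $z_T(x)$ for which

$$\varphi(x):=|\langle a,x-y^S\rangle|+\kappa\|R_T(x)\|\le\kappa\epsilon_S.$$

We attach a few cells to each $T$, in a way that does not depend on $S$.

*Case 1: $T$ is good.* Attach one cell $Z(T,d)$ containing $z_T(x^T)=(x^T,F(x^T))$, with $d=d^T$ if $T\in\mathcal G_0$. Let $t_T$ be its tensor. Since $\kappa\|R_T(x)\|\ge\|x-x^T\|$, we have

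$$\varphi(x)\ge|\langle a,x^T-y^S\rangle|=\varphi(x^T),\qquad\forall x.$$

So if $C^S$ meets $Z_T$, it meets the attached cell. By (3.1), this does not happen when $T\in\mathcal U$.

*Case 2: $T$ is bad.* For real $s$, let $x_T(s)$ be the least-norm minimizer of $\|R_T(x)\|$ on the hyperplane $\langle a,x\rangle=s$. By the pseudoinverse formula for least squares, $x_T(s)$ is affine in $s$. Each of the $n$ coordinates of $z_T(x_T(s))$ in $Z_T$ changes sign at most once, so at most $n+1$ cells $Z(T,d)$ cover all these points. Attach these cells. We have $\varphi(x_T(\langle a,x\rangle))\le\varphi(x)$ for all $x$. So if $C^S$ meets $Z_T$, it meets an attached cell.

Let $V$ be the span of the tensors of all cells attached to sets $T\notin\mathcal U$. Theorem 2.1(a) gives $V(C^S)\subseteq V$ for every $S\in\mathcal U$. Hence $V$ contains $t'_S$ for $S\in\mathcal U$, as well as $t_T$ for $T\in\mathcal G_0\setminus\mathcal U$. These tensors belong to cells with distinct sign vectors, so they are independent by Lemma 2.1. Therefore

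$$|\mathcal G_0|\le\dim V\le|\mathcal G|-|\mathcal U|+(n+1)|\mathcal B|,$$

and Lemma 2.3 completes the proof. **Q.E.D.**

The vector $a$ will be chosen at random, using two standard estimates.

**Lemma 3.2.** Let $a$ be uniform on the unit sphere of $\Re^n$, and let $\|y\|=1$. For $0<\theta\le1/\sqrt2$ and $\omega>0$,

$$\Pr[\,|\langle a,y\rangle|\ge\theta\,]\ge e^{-\theta^2n}/n,\qquad\Pr[\,|\langle a,y\rangle|<\omega\,]\le n\omega.$$

**Proof.** Let $\Omega_n$ be the volume of the unit ball. An inscribed double cone and a circumscribed cylinder give $2\Omega_{n-1}/n\le\Omega_n\le2\Omega_{n-1}$. The sphere has area $n\Omega_n$, and each of the two caps projects onto a ball of radius $\sqrt{1-\theta^2}$. So the first probability is at least $(1-\theta^2)^{(n-1)/2}/n$, and $1-\theta^2\ge e^{-2\theta^2}$. The part of the ball lying radially under the band $|\langle a,y\rangle|<\omega$ has volume at most $2\omega\Omega_{n-1}\le n\omega\Omega_n$. This gives the second estimate. **Q.E.D.**

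We can now prove the main result.

**Theorem 3.1.** Let $Q$ and $q$ be arbitrary, let $\kappa\ge1$ and $0<\theta\le1/\sqrt2$, and let $d$ be uniform on $\{-1,1\}^n$. With probability at least

$$1-c_0\,n^3\big(n+\ln(\kappa\beta)\big)\,e^{\theta^2n}\,p(\kappa),\qquad c_0=2600,$$

LCP$(d)$ has a unique solution $x^*$, and $\|x-x^*\|\le(2\kappa/\theta)\,r_d(x)$ for all $x\in\Re^n$.

**Proof.** Let $\mathcal F$ consist of those $S\in\mathcal G_0$ for which there is a point $y^S$ with

$$\|y^S-x^S\|>(2\kappa/\theta)\,\epsilon_S,\qquad\epsilon_S=r_{d^S}(y^S).$$

If $S\in\mathcal G_0\setminus\mathcal F$, then the error bound holds for $d^S$ with $x^*=x^S$, and it implies uniqueness. By Lemma 2.3, the conclusion fails for at most $(2n+1)|\mathcal B|+|\mathcal F|$ sign vectors. It remains to bound $|\mathcal F|$, which we may assume is positive.

*Step 1: choice of $a$.* Put $\pi_0=e^{-\theta^2n}/n\ge2^{-n}/n$ and $\omega=8^{-n}n^{-2}$. By Lemma 3.2, a random unit vector $a$ violates

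$$|\langle a,x^S-x^T\rangle|\ge\omega\|x^S-x^T\|,\qquad\forall S,T\in\mathcal G,\tag{3.2}$$

with probability at most $4^nn\omega/2\le\pi_0/2$. For each $S\in\mathcal F$, it satisfies

$$g_S:=|\langle a,y^S-x^S\rangle|>2\kappa\epsilon_S\tag{3.3}$$

with probability at least $\pi_0$. By averaging, there is an $a$ satisfying (3.2) for which (3.3) holds on a family $\mathcal F_1\subseteq\mathcal F$ with $|\mathcal F_1|\ge\pi_0|\mathcal F|/2$. Fix this $a$ and put $\xi_S=\langle a,x^S\rangle$.

*Step 2: division into classes.* The *class* of $S\in\mathcal F_1$ is the pair of integers $(j,l)$ with

$$2^j\le g_S<2^{j+1},\qquad l=\lfloor\xi_S/2^{j-1}\rfloor.$$

For $S,T\in\mathcal F_1$, say that $S$ *obstructs* $T$ if $|\langle a,y^S-x^T\rangle|\le\kappa\epsilon_S$. In that case (3.3) gives

$$2^{j-1}\le g_S/2<|\xi_S-\xi_T|<3g_S/2<3\cdot2^j.\tag{3.4}$$

In particular, $S$ and $T$ lie in different classes.

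Fix $T$, and let $S$ obstruct $T$. The vector $R_S(x^T)=A(S)(x^T-x^S)$ is nonzero. Its largest absolute component $\gamma$ is one of the at most $n$ nonzero numbers among $|x_i^T|$ and $|F_i(x^T)|$. Since $S$ is good,

$$\gamma/\beta\le\|x^S-x^T\|\le\kappa\sqrt n\,\gamma.$$

Together with (3.2) and (3.4), this gives $\omega\gamma/(3\beta)<2^j<2\kappa\sqrt n\,\gamma$. So each value of $\gamma$ allows at most $\log_2(12\kappa\beta\sqrt n/\omega)$ values of $j$. By (3.4), each $j$ allows at most $13$ values of $l$. The sets that obstruct $T$ therefore lie in at most

$$\Delta:=13n\log_2(12\kappa\beta\sqrt n/\omega)\le91\,n\big(n+\ln(\kappa\beta)\big)$$

classes.

*Step 3: removal of obstructions.* Select each class independently with probability $1/(2\Delta)$. Let $\mathcal U$ consist of those $T\in\mathcal F_1$ whose class is selected and which are obstructed by no member of a selected class. Each $T\in\mathcal F_1$ lies in $\mathcal U$ with probability at least $1/(4\Delta)$, and $\mathcal U$ always satisfies (3.1). Lemma 3.1 gives $|\mathcal F_1|\le4\Delta(3n+1)|\mathcal B|$. Since $3n+1\le7n/2$,

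$$|\mathcal F|\le8n(3n+1)\,\Delta\,e^{\theta^2n}|\mathcal B|\le2548\,n^3\big(n+\ln(\kappa\beta)\big)e^{\theta^2n}|\mathcal B|.$$

Adding $(2n+1)|\mathcal B|$ and dividing by $2^n$ proves the theorem. **Q.E.D.**

**Corollary 3.1.** Let $Q$ and $q$ be arbitrary, let $d$ be uniform, and put $H=c_0n^3(n+\ln(\kappa\beta))$.

(a) $K(d)\le2\kappa\sqrt n$ with probability at least $1-3Hp(\kappa)$.

(b) If $p(\kappa)\le e^{-cn}$ with $0<c\le1$, then $K(d)\le\kappa\sqrt{8/c}$ with probability at least $1-He^{-cn/2}$.

**Proof.** Take $\theta^2=1/n$ and $\theta^2=c/2$, respectively. **Q.E.D.**

## 4 A Converse

We next show that both requirements in Definition 1.1, the bound on the inverses and the common sign, are needed. In this section $q$ is a standard Gaussian vector independent of $d$.

Let $B(S)$ have $i$-th column $-Qe_i$ for $i\in S$ and $e_i$ for $i\notin S$. Then $\|B(S)\|\le\beta$ and $\det B(S)=(-1)^{|S|}\det Q_{SS}$. If $R_S(x)=0$, then $q=B(S)(x+F(x))$. For nonsingular $Q_{SS}$, put

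$$b^S=x^S+F(x^S)=B(S)^{-1}q.$$

Almost surely, $q$ lies in the range of no singular $B(S)$, and no $b^S$ has a zero component. Hence, almost surely:

(N) Every solution of a problem $P_k(\lambda)$ equals $x^S$ for exactly one $S$ with $Q_{SS}$ nonsingular. For each $k$, every such $x^S$ solves exactly one of the problems $P_k(\lambda)$.

For $k=n$, that problem is LCP$(\mathrm{sign}\,b^S)$. If $\|A(S)^{-1}\|\le\kappa$, then $\|x^S\|\le\kappa\|q\|$, and so $\|B(S)^{-1}\|\le1+\kappa\beta\le2\kappa\beta$. The centered Gaussian vector $b^S$ then satisfies

$$\beta^{-2}I\preceq\mathrm{Cov}(b^S)\preceq(2\kappa\beta)^2I.\tag{4.1}$$

**Theorem 4.1.** Let $Q$ be arbitrary, let $q$ be standard Gaussian, and let $d$ be uniform and independent of $q$. Let $K\ge1$ and $\delta=\Pr[K(d)>K]$. Then $\|A(S)^{-1}\|\le K$ for at least a fraction $1-\delta$ of the sets $S$, and

$$p(K)\le32\,n(n+1)K^2\beta^3\,\delta.$$

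**Proof.** Say that $S$ *succeeds* for $q$ if $Q_{SS}$ is nonsingular and $K(\mathrm{sign}\,b^S)\le K$. By (N), the successful sets correspond bijectively to the sign vectors with $K(d)\le K$. So the average over $S$ of the probability that $S$ does not succeed is $\delta$. If $S$ succeeds and $d=\mathrm{sign}\,b^S$, then $r_d(x)=\|A(S)(x-x^S)\|$ near $x^S$, which forces $\|A(S)^{-1}\|\le K$. This proves the first assertion.

Put $\eta=1/(32nK^2\beta^3)$, and call $S$ *reliable* if it fails with probability less than $\eta$. At most $2^n\delta/\eta$ sets are unreliable. Every reliable set has $\|A(S)^{-1}\|\le K$.

We claim that reliable sets $S$ and $T=S\cup\{k\}$, $k\notin S$, have minors of the same sign. Suppose not. The matrix $B(T)^{-1}B(S)$ agrees with the identity except in its $k$-th column $y=B(T)^{-1}e_k$. We have $\|y\|\le2K\beta$ and $y_k=\det B(S)/\det B(T)>0$. Also,

$$b^T_k=y_kb^S_k,\qquad b^T_j=b^S_j+y_jb^S_k\quad(j\ne k).$$

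Therefore, if

$$|b_j^S|>2K\beta|b^S_k|,\qquad\forall j\ne k,\tag{4.2}$$

then the distinct points $x^S$ and $x^T$ solve the same LCP$(d)$, and $S$ fails.

By (4.1), each $b_j^S$ with $j\neq k$ has conditional variance at least $\beta^{-2}$ given $b^S_k$. Thus (4.2) fails with conditional probability at most $2nK\beta^2|b_k^S|$. This is at most $1/2$ when $|b_k^S|\le1/(4nK\beta^2)$. Since $b^S_k$ has standard deviation at most $2K\beta$, the latter event has probability at least $1/(16nK^2\beta^3)$. So $S$ fails with probability at least $\eta$, a contradiction.

Split the reliable sets by the sign of their minors, and let $\mathcal S$ be the smaller part. Since $|\mathcal S|\le2^{n-1}$, at least $|\mathcal S|$ edges of the cube of subsets leave $\mathcal S$, by the edge-isoperimetric inequality [Har64]. By the claim, all these edges end in unreliable sets. Hence $|\mathcal S|\le n2^n\delta/\eta$, and $p(K)\le(n+1)\delta/\eta$. **Q.E.D.**

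**Corollary 4.1.** For a sequence of $n\times n$ matrices with bounded norms, and uniform $d$, the following are equivalent. In each statement the positive constants are independent of $n$, and $n$ is sufficiently large.

(i) $p(\kappa)\le e^{-cn}$ for some $\kappa$ and $c$.

(ii) For some $K$ and $c$, $\Pr[K(d)>K]\le e^{-cn}$ for every fixed $q$.

(iii) For some $K$ and $c$, $\Pr[K(d)>K]\le e^{-cn}$ for standard Gaussian $q$.

**Proof.** Corollary 3.1(b) shows that (i) implies (ii). Integration over $q$ shows that (ii) implies (iii). Theorem 4.1 shows that (iii) implies (i). **Q.E.D.**

## 5 Comparison with Known Global Error Bounds

If $Q$ is a P-matrix and $\kappa=\max_S\|A(S)^{-1}\|$, then $p(\kappa)=0$. Theorem 3.1 then holds for every $d$, and it recovers the Euclidean bound of [ChX06] up to the factor $2\sqrt2$. The following examples have bounded typical constants and unbounded worst-case constants.

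**Example 5.1.** Let $\mathbf 1$ be the vector of ones, and let $Q=I-(t/n)\mathbf 1\mathbf 1^T$ with $t>1$ fixed and $t\ne2$. The matrix $Q_{SS}$ has the eigenvalue $1-t|S|/n$, and its other eigenvalues equal $1$. Thus $Q$ is indefinite and is not a P-matrix. Taking $|S|$ nearest to $n/t$ shows that, for large $n$, either $Q$ is degenerate or $\max_S\|A(S)^{-1}\|\ge2n/t$.

On the other hand, if $|S|/n$ is within $|t-2|/(4t)$ of $1/2$, then $1-t|S|/n$ has the sign of $2-t$ and absolute value at least $|t-2|/4$. By (1.6) and Hoeffding's inequality, condition (i) of Corollary 4.1 holds. For $t>2$ the good minors are negative. Some sign vectors must be excluded: for $d=\mathbf 1$ and $q=-\mathbf 1$ there is no solution, because $\sum_iF_i(x)<0$ for all $x\ge0$.

**Example 5.2.** Let $G$ have independent standard Gaussian entries. Let $Y=a_1G+a_2G^T$, where $a_1^2+a_2^2=1$ and $\rho=2a_1a_2\in(-1,1)$. Put $Q=I+\sigma Y/\sqrt n$ with $\sigma>0$, and let $q$ be an independent standard Gaussian vector. This distribution is invariant under sign changes, so our results apply to the ordinary problem (1.1).

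We use two facts about the $m\times m$ version $Y_m$ of $Y$ [ORR14, Theorems 1.14 and 2.10]. Let $E$ be the solid ellipse centered at the origin with real semi-axis $1+\rho$ and imaginary semi-axis $1-\rho$. First, the empirical eigenvalue distribution of $Y_m/\sqrt m$ converges almost surely to the uniform distribution on $E$. Second, for each $\delta>0$ there is a $c>0$ such that, almost surely for large $m$, $\sigma_{\min}(Y_m/\sqrt m-zI)\ge c$ for all $z$ with $\mathrm{dist}(z,E)\ge\delta$.

Suppose that $\sigma<\sqrt2/(1+\rho)$. Choose $\phi\in(1/2,1)$ with $\sigma\sqrt\phi\,(1+\rho)<1$. For $n/4\le|S|\le\phi n$ and large $n$, the second fact bounds the median of

$$\inf_{s\ge0}\sigma_{\min}(Q_{SS}+sI)$$

below by a positive constant. This quantity is a Lipschitz function of $G$ with constant $\sigma\sqrt{2/n}$. By Gaussian concentration, it exceeds half of that lower bound except with exponentially small probability. When it is positive, $\det Q_{SS}>0$.

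The other sizes of $S$ are exponentially rare, as is the event $\|Q\|>1+5\sigma$. By (1.6), the expectation of $p(\kappa)$ is exponentially small for some fixed $\kappa$. Theorem 3.1, with $\theta$ a small constant, now shows that (1.1) has a unique solution and a dimension-free global error bound, except with exponentially small probability.

By the first fact, $\|Q^{-1}\|\to\infty$ as soon as $\sigma>1/(1+\rho)$, so the worst-case constants diverge from that point on. If $\sigma>\sqrt2/(1+\rho)$, the same fact gives $\|Q_{SS}^{-1}\|\to\infty$ in probability for uniform $S$. The first assertion of Theorem 4.1 then shows that the best constant in (1.4) diverges in probability. So the threshold given by Theorem 3.1 is sharp in this example. The same value is predicted in [Bun17] for Lotka–Volterra equilibria. There the right-hand side is not sign-invariant, and our results do not cover that model.

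## 6 A Descent Method

We now use the implicit Lagrangian to find the solution. Linearly convergent descent methods for it are known under strong monotonicity [MaS99]. Our hypothesis allows exceptional bases, so we introduce the complementarity conditions gradually.

Draw $J\subseteq\{1,\dots,n\}$ uniformly, and let $\lambda_k=(d_1,\dots,d_k;J\cap\{k+1,\dots,n\})$. Define

$$M_k(x)=\sum_{i\le k}\psi(d_ix_i,d_iF_i(x))+(\alpha^2-1)\sum_{i>k}R_J(x)_i^2.$$

Thus $M_n$ is the implicit Lagrangian of LCP$(d)$. Let $r^{(k)}(x)$ be the norm of the vector with components $\min\{d_ix_i,d_iF_i(x)\}$ for $i\le k$ and $R_J(x)_i$ for $i>k$. This function is $\beta$-Lipschitz. By (1.2), $0\le M_k\le2\alpha^2(r^{(k)})^2$, and the zeros of $M_k$ are the solutions of $P_k(\lambda_k)$. Each $\nabla M_k$ is Lipschitz with a constant $L$ depending only on $\alpha$ and $\beta$. We take $L\geq 2$.

**Method.** Choose positive integers $m$ and $l_0$, and put $k_j=\lfloor jn/m\rfloor$. Start at $x=0$. In stage $j=0,\dots,m-1$, take $l_0$ steps $x\leftarrow x-\nabla M_{k_j}(x)/L$. In stage $m$, take such steps for $M_n$ indefinitely.

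Each step requires one product with $Q$ and one with $Q^T$. The analysis rests on a local gradient inequality.

**Lemma 6.1.** Assume (N), and let $\delta,\tau\in(0,1)$. Suppose that $x^S$ solves $P_{k'}(\lambda_{k'})$ and that

(i) every set differing from $S$ in at most $3\delta n$ indices is good;

(ii) at most $\delta n$ components of $b^S$ are smaller than $\tau$ in absolute value.

Let $k'\le k\le k'+\delta n$ and $\eta=\tau\sqrt\delta/(\alpha\beta)$. Then, whenever $\|x-x^S\|\le\eta\sqrt n$,

$$\|\nabla M_k(x)\|\ge\frac{2(\alpha-1)}{\kappa}\,r^{(k)}(x).\tag{6.1}$$

**Proof.** The gradient of $\psi$ is

$$(\psi_s,\psi_t)=\begin{cases}2(\alpha^2-1)\,(0,\ t), & s\ge\alpha t,\ t<\alpha s,\\ 2(\alpha^2-1)\,(s,\ 0), & s<\alpha t,\ t\ge\alpha s,\\ 2\,(\alpha t-s,\ \alpha s-t), & s<\alpha t,\ t<\alpha s,\\ 2\alpha\,(\alpha s-t,\ \alpha t-s), & s\ge\alpha t,\ t\ge\alpha s.\end{cases}$$

In these four cases we have, respectively, $t<s$; $s<t$; $s,t>0$; and $s,t\le0$. Hence $\psi_s\psi_t\ge0$, as noted in [YaF95], and $|\psi_s+\psi_t|\ge2(\alpha-1)|\min\{s,t\}|$. It follows that $\nabla M_k(x)=A^Tg$, where $\|g\|\ge2(\alpha-1)r^{(k)}(x)$ and the $i$-th row of $A$ is $\gamma_ie_i^TQ+(1-\gamma_i)e_i^T$ for some $\gamma_i\in[0,1]$.

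Let $\mathcal I$ consist of the indices $i$ with $k'<i\le k$, those with $|b^S_i|<\tau$, and those with

$$|x_i-x^S_i|+|F_i(x)-F_i(x^S)|\ge\tau/\alpha.$$

By the choice of $\eta$, the last group has at most $\delta n$ members, so $|\mathcal I|\le3\delta n$.

For $i\notin\mathcal I$, row $i$ of $A$ can be taken from $A(S)$. For $i>k$ this holds because $S$ and $J$ agree there. For $i\le k'$ and $i\in S$, we have $d_ix_i>\alpha|F_i(x)|$, so the first case above applies. For $i\le k'$ and $i\notin S$, the second case applies in the same way.

The determinant and the adjugate of $A$ are affine in each $\gamma_i$. So there are weights $w_T\ge0$ with sum $1$, supported on the sets $T$ that agree with $S$ outside $\mathcal I$, such that

$$\det A=\sum_Tw_T\det A(T),\qquad\mathrm{adj}\,A=\sum_Tw_T\det A(T)\,A(T)^{-1}.$$

By (i), these determinants have one sign. Thus $A^{-1}$ exists and is a convex combination of the matrices $A(T)^{-1}$. Hence $\|A^{-1}\|\le\kappa$, and (6.1) follows. **Q.E.D.**

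**Theorem 6.1.** Suppose that $p(\kappa)\le e^{-cn}$ with $0<c\le1$. Let $q$ be standard Gaussian, and let $d$ and $J$ be uniform, all three independent. There are $m$, $l_0$, constants $c_1,c_2>0$ and $\nu\in(0,1)$, depending only on $\alpha$, $\kappa$, $c$ and an upper bound for $\beta$, such that the following holds with probability at least $1-c_1e^{-c_2n}$. LCP$(d)$ has a unique solution $x^*$, and the $l$-th iterate of the last stage is within $\nu^l\sqrt n$ of $x^*$ for every $l$. In particular, accuracy $\epsilon\sqrt n$ is reached with $O(1+\ln(1/\epsilon))$ matrix–vector products, for $0<\epsilon<1$.

**Proof.** We may replace $\beta$ by its upper bound throughout. We first recall the argument of Polyak [Pol63]. A gradient step decreases $M_k$ by at least $\|\nabla M_k\|^2/(2L)$, so its length is at most $(2M_k/L)^{1/2}$. Where (6.1) holds, the step multiplies $M_k$ by at most

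$$\nu^2:=1-\frac{(\alpha-1)^2}{\alpha^2\kappa^2L}.$$

Put $c_3=2\alpha/(\sqrt L\,(1-\nu))$. Suppose that (6.1) holds on the ball of radius $c_3r^{(k)}(x^0)$ about a starting point $x^0$. Summing the step lengths shows that the iterates, if continued, stay in that ball and converge to a zero $\bar x$ of $M_k$, with

$$\|x^l-\bar x\|\le c_3\,\nu^l\,r^{(k)}(x^0).\tag{6.2}$$

We now choose the parameters in order:

- $\delta\in(0,1)$, so that at most $e^{cn/2}$ sets differ from a given set in at most $3\delta n$ indices;
- $\tau\in(0,1)$, so that $(\beta\tau)^\delta\le1/4$, which fixes $\eta<1$;
- $\zeta>0$, so that $(1+c_3(1+\beta))\zeta\le\eta$;
- $m$, so that $2/m\le\delta$ and $2\kappa\beta\sqrt{2/m}\le\zeta/2$;
- $l_0$, so that $c_3\nu^{l_0}\max\{2/\zeta,1+\beta\}\le1$.

By enlarging $c_1$ we may assume $n\ge m$. Each block $\{k_{j-1}+1,\dots,k_j\}$ then has at most $2n/m$ indices.

Call $S$ *safe* if it satisfies (i) and (ii) of Lemma 6.1 and the restriction of $b^S$ to every block has norm at most $\zeta\sqrt n$. Condition (i) fails for at most a fraction $e^{-cn/2}$ of the sets. For good $S$, the density bound implied by (4.1) shows that (ii) fails with probability at most $2^n(\beta\tau)^{\delta n}\le2^{-n}$. By (4.1), each block has expected norm at most $\zeta\sqrt n/2$. Gaussian concentration shows that the block condition fails with probability at most $m\exp(-\zeta^2n/(32\kappa^2\beta^2))$. So the expected fraction of unsafe sets is exponentially small.

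Each $\lambda_k$ is uniform and independent of $q$. By (N), the probability that $P_k(\lambda_k)$ has a solution $x^S$ with $S$ unsafe is at most this expected fraction. Therefore, except with exponentially small probability, all solutions of the $m+1$ problems $P_{k_j}(\lambda_{k_j})$ come from safe sets. With the same kind of exception, $J$ is good, $\|q\|\le2\sqrt n$, and LCP$(d)$ has a unique solution by Corollary 3.1(b). Assume all of this.

We show by induction that each stage $j<m$ ends within $\zeta\sqrt n$ of a solution of its problem. In stage $0$ we have $M_0(x)=(\alpha^2-1)\|A(J)(x-x^J)\|^2$, so (6.1) holds everywhere. Since $r^{(0)}(0)\le2\sqrt n$, the claim follows from (6.2).

Let stage $j\ge1$ start at $x^0$, within $\zeta\sqrt n$ of a solution $x^S$ of the preceding problem, and put $k=k_j$. Only the new block contributes to $r^{(k)}(x^S)$, so $r^{(k)}(x^S)\le\zeta\sqrt n$. Hence $r^{(k)}(x^0)\le(1+\beta)\zeta\sqrt n$. By the choice of $\zeta$, Lemma 6.1 applies on the whole ball required for (6.2). For $j<m$, the choice of $l_0$ completes the induction. For $j=m$, we have $\bar x=x^*$, and (6.2) gives $\|x^l-x^*\|\le\eta\nu^l\sqrt n$. **Q.E.D.**

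## 7 Concluding Remarks

Under uniformly random signs, typical principal submatrices determine both unique solvability and the size of the global error bound given by the natural residual or the implicit Lagrangian. For matrices of bounded norm and exponentially small failure probability, Corollary 4.1 makes this an equivalence.

Unless the failure bound in (1.5) is below $2^{-n}$, the results make no assertion about a prescribed sign vector, and Example 5.1 shows that exceptional sign vectors do occur. Theorem 3.1 holds for every $q$, whereas the descent method has been analyzed only for Gaussian $q$. We do not know whether the factor $\sqrt n$ in Corollary 3.1(a) is necessary, and we have not tried to optimize the polynomial factor in (1.5). It would also be of interest to find an analogue of Theorem 2.1 for variational inequalities over general polyhedra.

## References

[AdM85] Adler, I. and Megiddo, N., "A Simplex Algorithm Whose Average Number of Steps Is Bounded between Two Quadratic Functions of the Smaller Dimension," *Journal of the ACM*, Vol. 32, pp. 871–895, 1985.

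[BCDK06] Bandelt, H.-J., Chepoi, V., Dress, A. and Koolen, J., "Combinatorics of Lopsided Sets," *European Journal of Combinatorics*, Vol. 27, pp. 669–689, 2006.

[Bun17] Bunin, G., "Ecological Communities with Lotka–Volterra Dynamics," *Physical Review E*, Vol. 95, 042414, 2017.

[ChX06] Chen, X. and Xiang, S., "Computation of Error Bounds for P-matrix Linear Complementarity Problems," *Mathematical Programming*, Vol. 106, pp. 513–525, 2006.

[Gow96] Gowda, M. S., "An Analysis of Zero Set and Global Error Bound Properties of a Piecewise Affine Function via Its Recession Function," *SIAM Journal on Matrix Analysis and Applications*, Vol. 17, pp. 594–609, 1996.

[Har64] Harper, L. H., "Optimal Assignments of Numbers to Vertices," *Journal of the SIAM*, Vol. 12, pp. 131–135, 1964.

[Law83] Lawrence, J., "Lopsided Sets and Orthant-Intersection by Convex Sets," *Pacific Journal of Mathematics*, Vol. 104, pp. 155–173, 1983.

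[Lem65] Lemke, C. E., "Bimatrix Equilibrium Points and Mathematical Programming," *Management Science*, Vol. 11, pp. 681–689, 1965.

[LMRS92] Luo, Z.-Q., Mangasarian, O. L., Ren, J. and Solodov, M. V., "New Error Bounds for the Linear Complementarity Problem," Technical Report #1112, Computer Sciences Department, University of Wisconsin, Madison, 1992.

[MaP90] Mathias, R. and Pang, J.-S., "Error Bounds for the Linear Complementarity Problem with a P-matrix," *Linear Algebra and Its Applications*, Vol. 132, pp. 123–136, 1990.

[MaR94] Mangasarian, O. L. and Ren, J., "New Improved Error Bounds for the Linear Complementarity Problem," *Mathematical Programming*, Vol. 66, pp. 241–255, 1994.

[MaS93] Mangasarian, O. L. and Solodov, M. V., "Nonlinear Complementarity as Unconstrained and Constrained Minimization," *Mathematical Programming*, Vol. 62, pp. 277–297, 1993.

[MaS99] Mangasarian, O. L. and Solodov, M. V., "A Linearly Convergent Derivative-Free Descent Method for Strongly Monotone Complementarity Problems," *Computational Optimization and Applications*, Vol. 14, pp. 5–16, 1999.

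[ORR14] O'Rourke, S. and Renfrew, D., "Low Rank Perturbations of Large Elliptic Random Matrices," *Electronic Journal of Probability*, Vol. 19, 2014. Theorem numbers refer to arXiv:1309.5326.

[Pol63] Polyak, B. T., "Gradient Methods for the Minimisation of Functionals," *USSR Computational Mathematics and Mathematical Physics*, Vol. 3, pp. 864–878, 1963.

[Rei00] Reimer, D., "Proof of the van den Berg–Kesten Conjecture," *Combinatorics, Probability and Computing*, Vol. 9, pp. 27–32, 2000.

[STW58] Samelson, H., Thrall, R. M. and Wesler, O., "A Partition Theorem for Euclidean n-Space," *Proceedings of the American Mathematical Society*, Vol. 9, pp. 805–807, 1958.

[Tod86] Todd, M. J., "Polynomial Expected Behavior of a Pivoting Algorithm for Linear Complementarity and Linear Programming Problems," *Mathematical Programming*, Vol. 35, pp. 173–192, 1986.

[Tro08] Tropp, J. A., "On the Conditioning of Random Subdictionaries," *Applied and Computational Harmonic Analysis*, Vol. 25, pp. 1–24, 2008.

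[VdH80] Van der Heyden, L., "A Variable Dimension Algorithm for the Linear Complementarity Problem," *Mathematical Programming*, Vol. 19, pp. 328–346, 1980.

[YaF95] Yamashita, N. and Fukushima, M., "On Stationary Points of the Implicit Lagrangian for Nonlinear Complementarity Problems," *Journal of Optimization Theory and Applications*, Vol. 84, pp. 653–663, 1995.
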